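# How Distributional Should RL Be? Minimax Bounds for Every Summary of the Return

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional reinforcement learning (DistRL) algorithm keeps a summary, or *sketch*, of the return distribution, such as its moments, its quantiles or a categorical approximation. We determine what any sketch is worth for minimizing expected cost when the function class is only assumed to be realizable. In offline RL with terminal costs and bounded concentrability, we characterize the limiting minimax suboptimality up to universal constants, for every sketch and every distribution of the optimal return. For the whole distribution, the answer is a higher-moment risk premium of order $H-1$, where $H$ is the horizon. The characterization separates the standard representations. A categorical sketch matches the whole distribution up to its grid width, whereas it can take $\Omega(H)$ moments or exponentially many quantiles to do so. We also give an online regret bound under coverability and a lower bound for logged trajectories. None of our guarantees assumes Bellman completeness.

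## 1 Introduction

An optimal policy can be read off from expected returns, yet many successful RL algorithms model more than the expectation. C51 keeps a categorical distribution (Bellemare et al., 2017), QR-DQN keeps quantiles (Dabney et al., 2018), and other methods keep moments (Cho et al., 2024). All of them act on the mean.

Wang et al. (2023) asked when and how the extra information gives stronger guarantees. They proved small-loss bounds for DistRL, later sharpened to second-order bounds (Wang et al., 2024a). These results assume distributional Bellman completeness: the function class must contain the backup of each of its members. They do not say what distributional information achieves without that assumption, or which parts of the distribution matter.

We answer both questions in a minimax framework. The learner receives a finite class containing the sketch of the optimal cost-to-go distribution, together with data that cover every policy. The state space may be arbitrarily large. When the sketch is the mean, no sample size suffices (Foster et al., 2022). We show that every sketch has its own error floor, which we call its *premium*. The premium measures how far a wrong hypothesis can understate its cost without being detected.

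For example, suppose the optimal policy's cost lies in an interval of length $\varepsilon$, while other policies may have arbitrary costs in $[0,1]$. With concentrability $C\ge16$, the worst-case premiums are as follows.

| Sketch | Premium |
|---|---|
| Mean | at least $1/2$, even at $\varepsilon=0$ |
| Mean and $m\le (C-1)^{H-2}/4$ evenly spaced quantiles | at least $1/2$, even at $\varepsilon=0$ |
| First $k\le H-2$ moments, $k$ even | between $\frac12\min\{1,C\varepsilon^{k/(H-2)}/6\}$ and $C\varepsilon^{k/(H-1)}$ |
| Categorical with grid width $1/m$ | at most $\varepsilon+2/m$ |
| Whole distribution | at most $\varepsilon$ |

We make three contributions.

1. As a warm-up, we show that one exponential moment gives a guarantee without completeness, with a $1/N$ statistical term (Section 4).
2. We characterize the limiting minimax error of every sketch, linear or not. We derive a closed form for the whole distribution and a necessary and sufficient condition for vanishing error (Section 5).
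3. We give offline and online algorithms that work with any sketch (Section 6). We also extend the lower bound to trajectory data, for sample sizes exponential in a stretching of the horizon (Section 7).

## 2 Related Works

**Benefits of DistRL.** The closest work is that of Wang et al. (2023, 2024a). Ayoub et al. (2024) obtain small-loss bounds from a value class using log loss, and Wang et al. (2024b) separate particular loss functions. The RL guarantees in these papers use completeness. Hong et al. (2024) avoid it for distributional policy evaluation, with an estimator developed for tabular problems and deterministic transitions.

**Sketches.** Rowland et al. (2019) study which statistics are closed under Bellman updates. Cho et al. (2024) prove regret bounds under a completeness condition on statistics. Near-minimax rates are known for estimating categorical, quantile and moment representations (Rowland et al., 2024; Cheng and Zhang, 2026; arXiv:2612.18265). To our knowledge, no earlier work determines the minimax error for risk-neutral control as a function of the sketch.

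**Realizability without completeness.** Foster et al. (2022) proved that value realizability and concentrability are insufficient offline, as conjectured by Chen and Jiang (2019). Our lower bound uses their devices of a hidden random subset of states and data on unreachable states. Jia et al. (2024) characterize value-based policy evaluation through state aggregation, and Section 7 adapts their idea of stretching the horizon. Positive results are known with stronger coverage (Xie and Jiang, 2021) or resets (Mhammedi et al., 2024). With a class for $Q^\star$, single-policy coverage is insufficient even under completeness (Liu et al., 2026).

**Risk measures.** Our closed form is the higher-moment risk measure of Krokhmal (2007). The warm-up produces the entropic value-at-risk of Ahmadi-Javid (2012). Chow et al. (2015) relate static risk to multiplicative perturbations of transitions, an idea close to Definition 2. Hinge penalties on Bellman violations appear in Desai et al. (2012), and our potentials are defined in the manner of Burkholder's method (see Foster et al., 2018). Our objective is risk-neutral throughout.

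## 3 Preliminaries

We consider an MDP with finite state and action spaces, horizon $H$ and a fixed initial state $x_1$. Outside Section 4, the only cost is paid at step $H$ and lies in a finite set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. No bound depends on the sizes of these sets.

Let $V^\pi$ be the expected cost of $\pi$ and $d_h^\pi$ its state-action occupancy. Ties between actions go to the lowest index, and $\pi^\star$ is the resulting greedy optimal policy. Write $Z_h^\star(x,a)$ for its cost-to-go law and $Z^\star$ for the law of its total cost. The mean of a law $L$ is $\bar L$, so $V^\star=\bar Z^\star$. Inequalities between measures are pointwise.

**Sketches.** A *sketch* is any map $\Psi$ on laws such that $\Psi(L)$ determines $\bar L$. It is *linear* if $\Psi(L)=(\mathbb E_L\psi_1,\dots,\mathbb E_L\psi_k)$ for fixed functions $\psi_i$. The whole distribution is a linear sketch.

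The learner has a finite class $\mathcal F$ of hypotheses $f=(f_1,\dots,f_H)$, where each $f_h(x,a)$ is a value of $\Psi$. A hypothesis determines means $\bar f_h$ and a greedy policy $\pi^f$. We abbreviate $f_h(x)=f_h(x,\pi_h^f(x))$.

**Assumption 1 (Realizability).** $\mathcal F$ contains the hypothesis $f_h^\star(x,a)=\Psi(Z_h^\star(x,a))$.

**Assumption 2 (Coverage).** There are distributions $\nu_h$ with $d_h^{\pi^f}\le C\nu_h$ for all $f\in\mathcal F$ and all $h$.

In *offline RL*, the learner knows $C$ and receives, for each $h$, $N$ i.i.d. transitions $(x,a,c,x')$ with $(x,a)\sim\nu_h$. Their empirical average is $\widehat{\mathbb E}_h$. In *online RL*, the learner plays $\pi^1,\dots,\pi^K$, and neither $C$ nor $\nu_h$ is known. Assumption 2 is then the coverability condition of Xie et al. (2023).

**Concentration.** Let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$. For a fixed number of terms, each of

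$$\sum_iX_i\le2\sum_i\mu_i+\beta,\qquad \sum_i\mu_i\le2\sum_iX_i+2\beta \tag{1}$$

fails with probability at most $e^{-\beta}$. This follows from Markov's inequality and $e^{sx}\le1+(e^s-1)x$ on $[0,1]$, with $s=\pm1$.

## 4 Warm up: One Exponential Moment

In this section, nonnegative costs may be paid at every step, and the cost-to-go lies in $[0,1]$. Fix $\theta>0$. The sketch consists of the mean and $\rho_\theta(L)=\theta^{-1}\log\mathbb E_{y\sim L}e^{\theta y}$. Let $\rho_h^f$ be the second coordinate of $f_h$, with $\rho^f_{H+1}=0$. Set

$$X_h^f=c+\rho_{h+1}^f(x')-\rho_h^f(x,a),\qquad \ell_h^f=\min\{1,(X_h^f-b)_+\},\qquad b=\frac{\log(4C)}\theta.$$

Let $\hat\pi$ be the greedy policy of a minimizer of $\rho_1^f(x_1)+2C\sum_h\widehat{\mathbb E}_h\ell_h^f$.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$ and $\beta=\log(2H|\mathcal F|/\delta)$,

$$V^{\hat\pi}\le\rho_\theta(Z^\star)+\frac{H\log(6C)}\theta+\frac{4CH\beta}N.$$

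If $Z^\star$ is $\sigma$-sub-Gaussian, then $\rho_\theta(Z^\star)\le V^\star+\theta\sigma^2/2$. The best choice of $\theta$ gives suboptimality at most $\sigma\sqrt{2H\log(6C)}+4CH\beta/N$.

*Proof.* Along any trajectory of $\pi^f$, telescoping gives
$$\sum_hc_h\le\rho_1^f(x_1)+Hb+\sum_h\ell_h^f.$$
Clipping is harmless because the left side is at most one. The losses are nonnegative, so Assumption 2 and (1) give, for all $f$,
$$V^{\pi^f}\le\rho_1^f(x_1)+Hb+2C\sum_h\widehat{\mathbb E}_h\ell_h^f+2CH\beta/N.$$
For the true hypothesis, $\mathbb E[e^{\theta X_h^{f^\star}}\mid x,a]=1$. Since $z_+\le e^{\theta z}/(e\theta)$, its losses have mean at most $1/(4Ce\theta)$. By (1), its objective is at most $\rho_\theta(Z^\star)+H/(e\theta)+2CH\beta/N$. Compare the minimizer with $f^\star$ and use $\log4+1/e<\log6$. ∎

The proof never estimates a Bellman backup. It needs only an observable, nonnegative loss that has small mean under the truth. We next find the best guarantee of this kind for any sketch, and show that no algorithm improves on it by more than a constant factor.

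## 5 The Minimax Value of a Sketch

### 5.1 The Premium

**Definition 2.** A *chain of length $n$* is a random root-to-leaf path $u_0,\dots,u_n$ in a finite forest. Every node carries a law $L(u)$. Every non-leaf also carries a law $D(u)$ and a number $r(u)\ge1$, such that

$$\Psi(D(u_j))=\Psi(L(u_j)),\qquad \mathbb E[L(u_{j+1})\mid u_j]\le r(u_j)\,D(u_j). \tag{2}$$

The chain *starts from $Z$* if $\mathbb EL(u_0)=Z$. It has *budget $C$* if $\mathbb E\,r(u_j)\le C$ for every $j<n$. The *premium* is

$$\Gamma_{n,C}(Z)=\sup\ \mathbb E\bar L(u_n)-\bar Z,$$

where the supremum is over chains of length $n$ that start from $Z$ and have budget $C$.

Each step first replaces a law by one that the sketch cannot distinguish from it. It then concentrates on a $1/r$ fraction of the replacement. Coverage limits the average of $r$.

Mixing two chains with an initial coin shows that $\Gamma_{n,C}$ is concave in $C$. The constant chain shows that it is nonnegative. Hence

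$$\Gamma_{n,C'}\ge\frac{C'-1}{C-1}\,\Gamma_{n,C}\qquad\text{for }1<C'\le C. \tag{3}$$

Let $\mathfrak R_N(Z)$ be the minimax value of $\mathbb E[V^{\hat\pi}-V^\star]$ over offline instances of horizon $H$ with three properties:

- $Z^\star=Z$;
- $\mathcal F$ is realizable and $|\mathcal F|\le B$;
- $d_h^\pi\le C\nu_h$ for every policy $\pi$ and step $h$.

**Theorem 3 (Main result).** Let $H\ge3$, $C\ge16$ and $B\ge2$. For every sketch $\Psi$, every law $Z$ and every $N$,

$$\frac1{60}\,\Gamma_{H-2,C}(Z)\ \le\ \mathfrak R_N(Z)\ \le\ 9\,\Gamma_{H-2,C}(Z)+5\sqrt{\frac{C\beta}N}+\frac{9CH\beta}N,$$

where $\beta=\log(2HBN)+H\log(2+\log_2N)$.

The lower bound uses two actions and two hypotheses, and it holds even if the learner knows $Z$. The upper bound does not use $Z$ and needs coverage only for the greedy policies of $\mathcal F$. Neither requires the sketch to be continuous or closed under Bellman updates.

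### 5.2 A Closed Form

Let $[Z]$ be the set of laws with the same sketch as $Z$, and define

$$G_{n,C}(Z)=\inf_{t\in\mathbb R}\Big\{t+\big(C^n\,\mathbb E_{y\sim Z}(y-t)_+^{n+1}\big)^{1/(n+1)}\Big\}-\bar Z.$$

**Theorem 4.** Let $n\ge1$.

(a) For every sketch and $C\ge16$, $\Gamma_{n,C}(Z)\ge\frac12G_{n,C}(Z)$. If $n\ge2$, then also $\Gamma_{n,C}(Z)\ge\frac12\sup_{Z'\in[Z]}G_{n-1,C}(Z')$.

(b) For every linear sketch and $C\ge1$, $\Gamma_{n,C}(Z)\le\sup_{Z'\in[Z]}G_{n,C}(Z')$.

For the whole distribution, $[Z]=\{Z\}$. Its limiting minimax error is therefore $G_{H-2,C}(Z)$, up to universal constants. For another linear sketch, the error is that of the worst law with the same sketch, up to one step of horizon.

**Corollary 5.** Let $H\ge4$, $C\ge16$ and $B\ge2$. Then $\mathfrak R_N(Z)\to0$ if and only if $Z$ is a point mass and no other law has the same sketch.

### 5.3 Instantiation with Standard Representations

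The *categorical sketch* of $L$ is the law obtained by unbiased rounding of $y\sim L$ to its neighbors in $\{0,1/m,\dots,1\}$. The *quantile sketch* consists of the mean and the quantiles at levels $(2i-1)/(2m)$ for $i\in[m]$. Below, $\mathcal Y$ is assumed to contain the points used in the examples.

**Corollary 6.** Let $C\ge16$ and write $\Gamma=\Gamma_{n,C}(Z)$.

(a) **Any sketch.** If some $Z'\in[Z]$ has mass $\eta$ at cost $1$, then $\Gamma\ge(1-\bar Z)\min\{1,(C-1)\eta^{1/n}\}$.

(b) **Whole distribution.** $\Gamma\le G_{n,C}(Z)\le\max\operatorname{supp}Z-\bar Z$. If $Z$ is $\sigma$-sub-Gaussian, then $G_{n,C}(Z)\le\sigma\sqrt{2n\log C}$.

(c) **Categorical.** $\Gamma\le G_{n,C}(Z)+2/m$.

(d) **Quantiles.** If $Z=\delta_{1/2}$ and $4m\le(C-1)^n$, then $\Gamma=1/2$. The same value holds for the mean alone.

(e) **Moments.** Let the sketch be the first $k\le n$ moments, with $k$ even, and let $0<\varepsilon\le1/2$. Every $Z$ supported in an interval of length $\varepsilon$ has $\Gamma\le C\varepsilon^{k/(n+1)}$. Some such $Z$ has $\Gamma\ge\frac12\min\{1,C\varepsilon^{k/n}/6\}$.

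Part (a) explains the ranking. A sketch fails if it can overlook even an exponentially small probability of a large cost. Quantiles approximate a law well in 1-Wasserstein distance, but they can overlook mass of order $1/m$.

Part (a) also applies to $Z'=Z=\mathrm{Bernoulli}(V^\star)$. For $(C-1)^{-(H-2)}\le V^\star\le1/2$, even the whole distribution leaves constant error. Thus completeness cannot simply be dropped from the offline small-loss bound of Wang et al. (2023).

### 5.4 Proof Sketch of Theorem 3

The two bounds come from the two sides of one convex program. For the lower bound, we turn a chain into two MDPs that generate nearly identical data. In one, a given policy has return law $Z$. In the other, it follows the chain with probability one half. The constraints (2) make the same two hypotheses realizable however the states are labeled.

For the upper bound, we attach a Lagrange multiplier to each budget constraint. The value functions of the resulting problem are potentials on sketches, and their upward increments replace the losses of Section 4. The first and last steps can be estimated directly, which leaves $H-2$ steps. The full proofs are in Appendices A–C.

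## 6 Offline and Online Algorithms

For $\lambda=(\lambda_0,\dots,\lambda_{n-1})\ge0$ and $0\le j\le n$, define

$$w_j^\lambda(L)=\sup\ \mathbb E\Big[\bar L(u_n)-\sum_{i=j}^{n-1}\lambda_i\,(r(u_i)-1)\Big].$$

The supremum is over chains $u_j,\dots,u_n$ of any budget whose roots all carry the law $L$.

**Lemma 7.** The value $w_j^\lambda(L)$ lies in $[\bar L,1]$, depends on $L$ only through $\Psi(L)$, and is nonincreasing in $\lambda$. Also $w_n^\lambda(L)=\bar L$. With $L'$ ranging over finitely valued random laws:

(i) If $\mathbb EL'=L$ and $j<n$, then $\mathbb E\big(w_{j+1}^\lambda(L')-w_j^\lambda(L)\big)_+\le\lambda_j$.

(ii) For every $Z$ and $C>1$, there is $\lambda$ with $(C-1)\|\lambda\|_1\le1$ such that, whenever $\mathbb EL'=Z$,
$$\mathbb Ew_0^\lambda(L')+(C-1)\|\lambda\|_1\le\bar Z+\Gamma_{n,C}(Z).$$

We can therefore evaluate the potentials on the outputs of a hypothesis.

> **Algorithm 1 (Offline).** Set $n=H-2$, $\Lambda=\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}^n$ and $\beta=\log(2H|\mathcal F||\Lambda|/\delta)$.
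>
> 1. Keep each $f$ whose total squared error $\sum_i(\bar f_H(x_i,a_i)-c_i)^2$ at step $H$ is within $\beta$ of the smallest.
> 2. Let $\hat w(f,\lambda)$ be the average of $w_0^\lambda(f_2(x'))$ over first-step samples from $(x_1,\pi_1^f(x_1))$, or $1$ if there are none.
> 3. For $2\le h<H$, let $\ell_h^{f,\lambda}=\big(w_{h-1}^\lambda(f_{h+1}(x'))-w_{h-2}^\lambda(f_h(x,a))\big)_+$.
> 4. Minimize $J(f,\lambda)=\hat w(f,\lambda)+2C\sum_{h=2}^{H-1}\widehat{\mathbb E}_h\ell_h^{f,\lambda}$ over kept $f$ and $\lambda\in\Lambda$. Output the greedy policy $\hat\pi$ of the minimizer.

**Theorem 8.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$V^{\hat\pi}-V^\star\le\Gamma_{H-2,\,8C+1}(Z^\star)+5\sqrt{\frac{C\beta}N}+\frac{8CH\beta}N.$$

Online, we use the same potentials with global optimism.

> **Algorithm 2 (Online).** Set $n=H$, all $\lambda_j=1/K$, and $\beta=\log(2HK|\mathcal F|/\delta)$. Let $\ell_h^f=\big(w^\lambda_h(f_{h+1}(x'))-w^\lambda_{h-1}(f_h(x,a))\big)_+$, where the first term is the observed cost when $h=H$. In episode $k$:
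>
> 1. Keep each $f$ whose total past loss $\ell_h^f$ is at most $3\beta$ for every $h$.
> 2. Choose a kept $f^k$ minimizing $w^\lambda_0(f_1(x_1))$ and play $\pi^k=\pi^{f^k}$.

**Theorem 9.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\sum_{k=1}^K(V^{\pi^k}-V^\star)\le K\,\Gamma_{H,K+1}(Z^\star)+5H\sqrt{CK\beta\log(K+1)}.$$

For a categorical sketch and an optimal return confined to an interval of length $\varepsilon$, the first term is at most $K(\varepsilon+2/m)$.

## 7 Lower Bound for Logged Trajectories

The lower bound in Theorem 3 places data on unreachable states. With a longer horizon, it also holds for complete trajectories of a behavior policy.

**Proposition 10.** Let $H\ge3$, $C\ge16$, $\bar Z\le1/2$ and $H'=1+m(H-1)$. Consider any sketch and any learner given $N\le\frac14(3/2)^m$ logged trajectories. There is an instance of horizon $H'$ with three actions, $Z^\star=Z$ and $|\mathcal F|=2$ on which

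$$\mathbb E[V^{\hat\pi}-V^\star]\ge\Gamma_{H-2,C}(Z)/120.$$

The instance satisfies Assumption 1. It satisfies Assumption 2 with constant $9CH'$ for the behavior policy's occupancies.

## 8 Conclusion

Under realizability and concentrability alone, the premium determines what a summary of the return distribution can achieve offline. The ranking concerns the information in each representation, and does not describe the training dynamics of C51 or QR-DQN. Our characterization assumes exact realizability and terminal costs, and the general algorithms are not computationally efficient. A matching online lower bound and a characterization for per-step costs remain open.

# Appendices

## A Proof of Lemma 7

The constant chain gives $w_j^\lambda(L)\ge\bar L$. Since $r\ge1$, we have $w_j^\lambda\le1$ and monotonicity in $\lambda$. For $j<n$, the root law enters (2) only through its sketch. For $j=n$, the value is $\bar L$, which the sketch determines.

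**(i)** Let $A$ be the event $\{w_{j+1}^\lambda(L')>w_j^\lambda(L)\}$. We may assume $a=\Pr(A)>0$. Take a root with $D=L$ and $r=1/a$, and draw the law of its child as $L'$ conditioned on $A$. This satisfies (2), since $\mathbb E[L'\mid A]\le L/a$. Continuing with near-optimal chains gives

$$w_j^\lambda(L)\ge\mathbb E[w_{j+1}^\lambda(L')\mid A]-\lambda_j(1/a-1).$$

Multiply by $a$ and rearrange.

**(ii)** For $b\in[1,\infty)^n$, let $\phi(b)$ be the supremum of $\mathbb E\bar L(u_n)$ over chains from $Z$ with $\mathbb E\,r(u_j)\le b_j$ for all $j$. The function $\phi$ is finite and nondecreasing, and it is concave by mixing. It therefore has a supergradient $\lambda\ge0$ at the interior point $(C,\dots,C)$. Every chain from $Z$ then satisfies

$$\mathbb E\bar L(u_n)\le\bar Z+\Gamma_{n,C}(Z)+\sum_j\lambda_j(\mathbb E\,r(u_j)-C).$$

Apply this to the chain that draws $L'$ and then follows a near-optimal chain for $w_0^\lambda(L')$. This gives the stated inequality. Finally, $\mathbb Ew_0^\lambda(L')\ge\bar Z$ and $\Gamma_{n,C}\le1$ imply $(C-1)\|\lambda\|_1\le1$. ∎

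## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 8

Assume $N\ge8C\beta$, since otherwise the claim is trivial. Let $\epsilon=\sqrt{C\beta/N}$. We use the following events, each of which fails with probability at most $e^{-\beta}$.

*First step.* For each $f$, coverage gives $\nu_1(x_1,\pi^f_1(x_1))\ge1/C$. By Chernoff's bound, at least $N/(2C)$ samples enter $\hat w(f,\lambda)$. Given this, Hoeffding's inequality yields both sides of
$$|\hat w(f,\lambda)-\mathbb E_{\pi^f}w_0^\lambda(f_2(x_2))|\le\epsilon.$$

*Middle steps.* Both inequalities in (1) hold for every $\ell_h^{f,\lambda}$.

*Last step.* Let $\Delta=\bar f_H-\bar f^\star_H$ and $X=(\bar f_H-c)^2-(\bar f_H^\star-c)^2$. Hoeffding's lemma gives
$$\mathbb Ee^{-X}\le\mathbb Ee^{-\Delta^2/2}\le e^{-\mathbb E\Delta^2/3}.$$
By Markov's inequality, $\sum_iX_i\ge N\,\mathbb E_{\nu_H}\Delta^2/3-\beta$.

There are at most $2H|\mathcal F||\Lambda|$ events, so all hold with probability at least $1-\delta$. The last-step events imply that $f^\star$ is kept. They also imply that every kept $f$ has $\mathbb E_{\nu_H}\Delta^2\le6\beta/N$, and hence $\mathbb E_{\pi^f}|\Delta|\le\sqrt6\,\epsilon$.

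Along a trajectory of $\pi^f$, telescoping gives

$$\bar f_H(x_H)=w_n^\lambda(f_H(x_H))\le w_0^\lambda(f_2(x_2))+\sum_{h=2}^{H-1}\ell_h^{f,\lambda}.$$

Take expectations, change measure to $\nu_h$, and use (1). For every kept $f$ and every $\lambda\in\Lambda$,

$$V^{\pi^f}\le J(f,\lambda)+(1+\sqrt6)\epsilon+2Cn\beta/N. \tag{4}$$

Now take $\lambda$ from Lemma 7(ii) for $Z^\star$ and budget $8C+1$. Its coordinates are at most one, so we can round them up to obtain $\tilde\lambda\in\Lambda$ with $\tilde\lambda_j\le2\lambda_j+1/N$.

With terminal costs, $Z_h^\star(x,a)$ is the expectation of $Z_{h+1}^\star(x',\pi^\star_{h+1}(x'))$ for $h<H$. Lemma 7(i) therefore gives $\mathbb E\ell_h^{f^\star,\tilde\lambda}\le\tilde\lambda_{h-2}$. By monotonicity, (1) and Lemma 7(ii),

$$\begin{aligned}J(f^\star,\tilde\lambda)&\le\mathbb E_{\pi^\star}w_0^\lambda(f_2^\star(x_2))+8C\|\lambda\|_1+\epsilon+\frac{Cn(4+2\beta)}N\\&\le V^\star+\Gamma_{n,8C+1}(Z^\star)+\epsilon+\frac{6Cn\beta}N.\end{aligned}$$

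Apply (4) to the minimizer of $J$ to finish. ∎

The upper bound of Theorem 3 follows by taking $\delta=1/N$, because (3) gives $\Gamma_{n,8C+1}\le9\Gamma_{n,C}$ for $C\ge16$.

### B.2 Proof of Theorem 9

With probability at least $1-\delta$, (1) holds for every $f$, $h$ and initial segment of episodes. By Lemma 7(i), each loss of $f^\star$ has conditional mean at most $1/K$. At step $H$, this uses $L'=\delta_c$. The total loss of $f^\star$ at each step is thus at most $2+\beta\le3\beta$, so $f^\star$ is always kept.

Lemma 7(ii) with budget $K+1$ provides multipliers that are at most $1/K$. By optimism and monotonicity,
$$w_0^\lambda(f_1^k(x_1))\le w_0^\lambda(Z^\star)\le V^\star+\Gamma_{H,K+1}(Z^\star).$$
Telescoping then gives

$$V^{\pi^k}-V^\star\le\Gamma_{H,K+1}(Z^\star)+\sum_h\mathbb E_{\pi^k}\ell_h^{f^k}. \tag{5}$$

We finish with the potential argument of Xie et al. (2023). Fix $h$ and write $z=(x,a)$, $d_k=d_h^{\pi^k}$, $S_k=\sum_{i\le k}d_i$ and $g_k(z)=\mathbb E[\ell_h^{f^k}\mid z]\in[0,1]$. Since $f^k$ is kept, (1) gives $\sum_zS_kg_k^2\le8\beta+1\le9\beta$. Wherever $d_k>0$,

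$$\frac{d_k^2}{S_k}\le d_k\,\frac{d_k+C\nu_h}{S_k+C\nu_h}\le2C\nu_h\log\frac{S_k+C\nu_h}{S_{k-1}+C\nu_h}.$$

Hence $\sum_{k,z}d_k^2/S_k\le2C\log(K+1)$. By Cauchy–Schwarz, $\sum_{k,z}d_kg_k\le\sqrt{18CK\beta\log(K+1)}$. Sum (5) over $k$. ∎

## C Proofs of the Lower Bounds

### C.1 The Lower Bound in Theorem 3

Let $n=H-2$. Fix a chain from $Z$ with budget $C/8$ and gain $g=\mathbb E\bar L(u_n)-\bar Z>0$. We prove $\mathfrak R_N(Z)\ge g/4$. This suffices, because (3) gives $\Gamma_{n,C/8}\ge\Gamma_{n,C}/15$.

Let $T_u$ be the distribution of the child of $u$, and let $P(u)=\mathbb E[L(u_n)\mid u]$. By (2), every non-leaf has a law $R(u)$ such that

$$D(u)=\frac1{r(u)}\,\mathbb E_{u'\sim T_u}L(u')+\Big(1-\frac1{r(u)}\Big)R(u). \tag{6}$$

**Latent dynamics.** At $x_1$, action $a\in\{0,1\}$ enters arm $a$ at a root drawn as $u_0$. Later actions have no effect. In world $i$, arm $i$ is *good* and the other arm is *bad*.

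A latent state consists of a visible part, called its *view*, and a hidden label in $\{0,1\}$. The view records the arm and either a node or a sink. Nodes of depth $j$ occur at step $j+2$, and a leaf $u$ pays a draw from $L(u)$. Each non-leaf has two sinks, $e_u$ and $s_u$. A sink stays in place until step $H$ and then pays a draw from its law.

Every transition lands on label 0. The remaining rules are as follows.

| | Good arm | Bad arm |
|---|---|---|
| Move from $(u,0)$ | to $e_u$ | to $u'\sim T_u$ |
| Move from $(u,1)$ | to $u'\sim T_u$ with probability $1/r(u)$, otherwise to $s_u$ | to $s_u$ |
| Law of $e_u$ | $L(u)$ | $L(u)$ |
| Law of $s_u$ | $R(u)$ | $P(u)$ |

There is one exception. At a root $u$ of the bad arm, either move is replaced by a move to $e_u$ with probability $1/2$.

**Realizability.** In the good arm, $(u,0)$ has return law $L(u)$. By (6), a non-leaf $(u,1)$ has return law $D(u)$. These laws have the same sketch. In the bad arm, both labels have return law $P(u)$, or $(L(u)+P(u))/2$ at a root.

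Thus the true sketch in world $i$ is a function $f^i$ that ignores labels. Take $\mathcal F=\{f^0,f^1\}$. The good arm has return law $Z$, and the bad arm has mean $\bar Z+g/2$.

**Data.** Actions are uniform, and step 1 starts at $x_1$. At step $j+2$, choose an arm uniformly and proceed as follows.

- If $j\ge1$, then with probability $1/2$ choose the sink $e_{u_0}$ with label 0, where $u_0$ has the root distribution.
- In all other cases, choose a node $u$ with probability $\Pr(u_j=u)\,r(u)/\mathbb E\,r(u_j)$, setting $r=1$ on leaves.

Leaves receive label 0. In the bad arm, a non-leaf receives label 0 with probability $1/r(u)$. In the good arm, a root receives a uniform label and every other non-leaf receives label 1.

**Coverage.** After step 1, the only reachable states are nodes and root sinks $e_{u_0}$, all with label 0. Their probabilities are at most $\Pr(u_j=u)$ and $\Pr(u_0)$ respectively. In the good arm, the only reachable nodes are roots.

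Each reachable node-action pair has data mass at least $\Pr(u_j=u)/(8\,\mathbb E\,r(u_j))$. Each reachable sink-action pair has data mass $\Pr(u_0)/8$. Every policy therefore has concentrability at most $C$.

**The visible data agree.** The distribution of sampled views is the same in both worlds, as is the next view at step 1. From a sampled node that is neither a root nor a leaf, both kinds of arm give the next view the distribution
$$\frac{T_u}{r(u)}+\Big(1-\frac1{r(u)}\Big)\delta_{s_u}.$$
From a root, both give the equal mixture of this distribution and $\delta_{e_u}$. Sampled sinks stay in place. At step $H$, the data contain only leaves and root sinks $e_{u_0}$, whose cost laws agree.

**Hiding the labels.** Draw a uniformly random $M$-element set $S\subset[2M]$. An observed state is a view together with a tag in $[2M]$, and its label is 0 exactly when the tag lies in $S$. Whenever a latent state is drawn, its tag is uniform among the $M$ tags with that label. This preserves return laws and density ratios, and $\mathcal F$ does not depend on $S$.

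The data contain at most $2HN$ tags. Given the latent states, these are distinct except with probability at most $(2HN)^2/M$. After averaging over $S$, their law is invariant under permutations of $[2M]$. Conditioned on being distinct, they are therefore uniform over distinct tuples, whatever the labels.

The two data distributions are thus within total variation $2(2HN)^2/M$. Averaged over worlds and $S$, any learner chooses the bad arm with probability at least $1/2-(2HN)^2/M$. That choice has suboptimality $g/2$. Letting $M\to\infty$ proves the claim. ∎

### C.2 Proof of Proposition 10

Stretch each step $2,\dots,H$ of the preceding construction into a block of $m$ steps. The latent state waits for $m-1$ steps, receiving a fresh tag each time, and then makes its original transition or payment. Add a third action. After step 1, it *quits* to an absorbing state that pays 1 at the end.

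At $x_1$, the third action instead enters a visible waiting lane. With probability $1/2$ the process stays in the lane and pays 1. Otherwise it arrives, at a uniformly random step in $\{2,\dots,H'\}$, in a state drawn from the data distribution of that step's block. Step-dependent exit probabilities make this Markov.

The lane has expected cost at least $1/2\ge\bar Z$, and quitting costs 1. By the tie-breaking rule, the greedy optimal policy of each world uses neither. The true sketches again ignore labels, so two hypotheses suffice.

The behavior policy takes action 0 in the lane and a uniform action elsewhere. Within block $h$, its occupancy is at least $\nu_h(x,a)/(9H')$ for $a\in\{0,1\}$. This gives the coverage claim.

A trajectory that enters an arm from $x_1$ must avoid quitting for $m$ steps to reveal any further original transition or payment. A trajectory that comes from the lane may reveal one, whose visible law is the same in both worlds. It must then avoid quitting for $m$ more steps to reveal a second.

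The visible datasets can therefore be coupled to agree except with probability $N(2/3)^m\le1/4$. Hide the labels as before. As $M\to\infty$, the average suboptimality is at least $\frac34\cdot\frac g4$ in the limit. Since $g$ can approach or exceed $\Gamma_{H-2,C}(Z)/15$, some instance satisfies the stated bound. ∎

## D Proofs for Sections 5.2 and 5.3

Write $p=n+1$, $q=p/n$ and $\kappa=C^{n/p}$, so that $\kappa^q=C$. If $C\ge16$, then $\kappa\ge4$. We use the dual form of the higher-moment risk measure:

$$\bar Z+G_{n,C}(Z)=\max\{\mathbb E_Z[Wy]:W\ge0,\ \mathbb E_ZW=1,\ \|W\|_{L^q(Z)}\le\kappa\}. \tag{7}$$

To verify it, write $\kappa\|(y-t)_+\|_p$ as the maximum of $\mathbb E_Z[W(y-t)]$ over $W\ge0$ with $\|W\|_q\le\kappa$. Exchange the maximum and the infimum over $t$ by Sion's minimax theorem. The infimum then forces $\mathbb E_ZW=1$.

### D.1 Proof of Theorem 4

**(a)** Let $W$ attain (7). Draw $y$ with probability $(1+W(y))Z(y)/2$, and follow a path with

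$$r=(1+W(y))^{1/n},\qquad L(u_j)=D(u_j)=r^{j-n}\delta_y+(1-r^{j-n})Z.$$

We have $L(u_{j+1})\le rD(u_j)$ and $\mathbb EL(u_0)=Z/2+Z/2=Z$. The budget holds because

$$\mathbb E\,r=\tfrac12\mathbb E_Z(1+W)^q\le\tfrac12(1+\kappa)^q\le\tfrac12(5/4)^2C\le C.$$

The path ends at $\delta_y$, so the gain is $G_{n,C}(Z)/2$.

For the second claim, build this chain with length $n-1$ from $Z'\in[Z]$. Place a single root above it, with $L=Z$, $D=Z'$ and $r=1$.

**(b)** Fix $t$. By linear programming duality, there is $\varphi\in\operatorname{span}\{1,\psi_1,\dots,\psi_k\}$ with $\varphi(y)\ge(y-t)_+^p$ on $\mathcal Y$ and

$$\mathbb E_Z\varphi=\max_{Z'\in[Z]}\mathbb E_{Z'}(y-t)_+^p.$$

Take a chain from $Z$ with budget $C$. For $\xi>0$, let $U_j=\xi+\mathbb E_{L(u_j)}\varphi$. Laws with the same sketch give $\varphi$ the same expectation, so (2) implies $\mathbb E[U_{j+1}\mid u_j]\le r(u_j)U_j$. Hölder's inequality with $p$ factors gives

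$$\mathbb EU_n^{1/p}\le\Big(\mathbb EU_0\prod_{j<n}\mathbb E\frac{U_{j+1}}{U_j}\Big)^{1/p}\le\big(C^n(\xi+\mathbb E_Z\varphi)\big)^{1/p}.$$

Also $\bar L(u_n)\le t+U_n^{1/p}$. Letting $\xi\to0$ yields

$$\bar Z+\Gamma_{n,C}(Z)\le\inf_t\max_{Z'\in[Z]}\big\{t+\kappa\|(y-t)_+\|_{L^p(Z')}\big\}.$$

The objective is continuous, convex in $t$ and concave in $Z'$. The set $[Z]$ is compact and convex. Sion's theorem completes the proof. ∎

### D.2 Proof of Corollary 5

If $[Z]=\{\delta_v\}$, then (2) forces every law along a chain from $Z$ to equal $\delta_v$. The premium is zero. Otherwise $[Z]$ contains a law $Z'$ with positive variance. Taking $W=1+y-\bar Z'$ in (7) and applying Theorem 4(a) gives $\Gamma_{H-2,C}(Z)\ge\operatorname{Var}(Z')/2>0$. Theorem 3 gives both directions. ∎

### D.3 Proof of Corollary 6

**(a)** Assume $0<\eta<1$, as the other cases are trivial, and write $Z'=\eta\delta_1+(1-\eta)R$. All roots carry $L(u_0)=Z$. With probability $a=\min\{1,(C-1)\eta^{1/n}\}$, follow a path with $D(u_0)=Z'$, $r=\eta^{-1/n}$ and

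$$L(u_j)=D(u_j)=\eta^{1-j/n}\delta_1+(1-\eta^{1-j/n})R\qquad(j\ge1).$$

Otherwise follow the constant chain. The budget is at most $1+a\eta^{-1/n}\le C$, and the gain is $a(1-\bar Z)$.

**(b)** The first claim follows from Theorem 4(b) and the choice $t=\max\operatorname{supp}Z$. For the second, $z_+\le e^{sz}/(es)$ gives, for every $s>0$,
$$\|(y-t)_+\|_p\le\frac{e^{s(\bar Z-t)+ps^2\sigma^2/2}}{es}.$$
Choosing $t=\bar Z+ps\sigma^2/2+(\log\kappa-1)/s$ yields $G_{n,C}(Z)\le ps\sigma^2/2+(\log\kappa)/s$. Optimize over $s$ and use $p\log\kappa=n\log C$.

**(c)** The sketch is linear. Two laws with the same rounded law can be coupled so that their draws differ by at most $2/m$. Shifting $t$ by $2/m$ gives $G_{n,C}(Z')\le G_{n,C}(Z)+2/m$ for every $Z'\in[Z]$. Apply Theorem 4(b).

**(d)** Put mass $1/(4m)$ at each of $0$ and $1$, and the rest at $1/2$. This law has the same sketch as $\delta_{1/2}$. For the mean alone, use $\mathrm{Bernoulli}(1/2)$. Part (a) gives $\Gamma\ge1/2$, and $\Gamma\le1-\bar Z$ always holds.

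**(e)** For the upper bound, take $t=\bar Z$ in Theorem 4(b). We have $(y-t)_+^p\le(y-t)^k$, and the right side has expectation at most $\varepsilon^k$ under every $Z'\in[Z]$.

For the lower bound, let $y_i=i\varepsilon/k$ and $Z(y_i)=\binom ki2^{-k}$ for $0\le i\le k$. By Lagrange interpolation, every polynomial $\varphi$ of degree at most $k$ satisfies $\varphi(1)=\sum_ia_i\varphi(y_i)$, where

$$|a_i|=\prod_{l\ne i}\frac{1-y_l}{|y_i-y_l|}\le\frac{(k/\varepsilon)^k}{i!\,(k-i)!}\le\binom ki\Big(\frac e\varepsilon\Big)^k.$$

Set $\eta=(\varepsilon/(2e))^k$. Then $Z'=Z+\eta\big(\delta_1-\sum_ia_i\delta_{y_i}\big)$ is a probability law with the same first $k$ moments as $Z$ and mass $\eta$ at $1$. Apply part (a), using $\bar Z\le1/2$, $\eta^{1/n}\ge\varepsilon^{k/n}/(2e)$ and $(C-1)/(2e)\ge C/6$. ∎
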